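\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A One-Step Proof of Weitz's Bound on the Rank of Explicit Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ a power of two and $k\geq 1$, Weitz constructed $n^k\times n^k\times n$
tensors of rank at least $2n^k-n^{k-1}$. We prove this bound, for the same tensors
and over every field, by extending a basis once and exhibiting a triangular matrix.
The argument needs no partitioning theorem and no recurrence for the rank. For
every $n$ it also gives an explicit $\{0,1\}$-tensor of this shape whose rank is
exactly $2n^k-n^{k-1}$. The bound $2n^{\lfloor r/2\rfloor}-n^{\lfloor r/2\rfloor-1}$
for explicit $[n]^r$ tensors with $r\geq 3$ odd follows.
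\end{abstract}

\section{Introduction}
The rank of a matrix can be read off from a triangular form. Nothing comparable is
available for tensors, whose rank is {\bf NP}-hard to compute over finite fields and
over the rationals \cite{Has90}, and lower bounds for specific tensors are usually
proven by many rounds of elimination. We show that for the bound of Weitz
\cite{Wei11} one round is enough, after which a triangular form finishes the proof.

\subsection{Importance of Explicit Tensors}
Raz \cite{Raz10} showed that an explicit $[n]^r$ tensor of rank $n^{r(1-o(1))}$, with
$r\leq O(\log n/\log\log n)$, would give a super-polynomial lower bound for
arithmetic formulas. Reshaping an identity matrix gives rank $n^{\lfloor r/2\rfloor}$.
For odd $r=2k+1\geq 3$, two independent papers gained a factor approaching $2$ by
constructing $n^k\times n^k\times n$ tensors:
\begin{itemize}
\item Weitz \cite{Wei11} obtained rank at least $2n^k-n^{k-1}$ when $n$ is a power
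of two. He derives a block inequality from two partitioning theorems of Brockett and
Dobkin \cite{BD78}, and applies it $\log_2 n$ times.
\item Alexeev, Forbes and Tsimerman \cite{AFT11} obtained rank at least
$2n^k+n-\Theta(k\log n)$. They prove a layer reduction lemma, apply it along two axes
to get a doubling inequality, iterate that inequality, and then reduce along the
third axis.
\end{itemize}
We reprove the first result in full, including its error term. We do not recover the
better lower-order terms of the second.

\subsection{Methodology}
Let $N=n^k$ and $m=n^{k-1}$, and regard the slices of the tensor as linear maps on
$F^N$. Given a decomposition into simple tensors, we choose $N-m$ of the terms and
keep only the inputs on which they vanish. Because one slice is invertible, the terms
can be chosen so that the first $m$ coordinates of the input remain free. These
coordinates suffice to produce $N$ independent outputs, so at least $N$ other terms
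must be present.

Discarding terms in this way is the classical substitution method \cite{Pan66}. The
closest arguments are those of Alder and Strassen \cite{AS81} and of Dvir
\cite{Dvi25}, and Section~\ref{notes} says what we owe to each. The proofs below
invoke none of these results.

\subsection{Definitions}
Let $F$ be an arbitrary field. A tensor is \emph{simple} if it is a tensor product of
vectors, and the \emph{rank} $R[A]$ is the least number of simple tensors with sum
$A$.

\subsubsection{Slices and Blocks}
The \emph{slices} of $A\in F^{N\times N\times n}$ are the $N\times N$ matrices
$A_1,\dots,A_n$ given by $(A_j)_{ab}=A_{abj}$. If
$A=\sum_{t=1}^{\rho}u_t\otimes v_t\otimes w_t$, and we view $v_t$ as the linear form
$v_t(x)=v_t^{\mathsf T}x$, then
\begin{equation}\label{decomp}
A_jx=\sum_{t=1}^{\rho}(w_t)_j\,v_t(x)\,u_t
\qquad\text{for all $j$ and all $x\in F^N$.}
\end{equation}
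When $N=nm$ we write $x\in F^N$ as $x=(x_1,\dots,x_n)$, with \emph{blocks}
$x_i\in F^m$. The symbol $*$ stands for a block whose value is irrelevant.

\section{The Main Result}
We first bound the rank of any tensor whose slices have two easily recognized
properties, and then read these properties off the constructions.

\begin{theorem}\label{main}
Let $m,n\geq 1$ and $N=nm$. Suppose that $A\in F^{N\times N\times n}$ satisfies
\begin{enumerate}
\item[(i)] $A_n$ is invertible;
\item[(ii)] $A_jx=(*,\dots,*,x_1,0,\dots,0)$ for all $j$ and $x$, where $x_1$ is in
the $j$th block.
\end{enumerate}
Then $R[A]\geq 2N-m$.
\end{theorem}

\begin{proof}
Take a decomposition \eqref{decomp} with $\rho=R[A]$. If every $v_t$ vanishes at $x$,
then $A_nx=0$, so $x=0$ by (i). Hence the $v_t$ span the linear forms on $F^N$, and
some $N-m$ of them, say $v_1,\dots,v_{N-m}$, complete the $m$ coordinates of $x_1$ to
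a basis. Thus for every $y\in F^m$ there is an $x$ with
\[
x_1=y,\qquad v_1(x)=\dots=v_{N-m}(x)=0.
\]
For this $x$, \eqref{decomp} shows that each $A_jx=(*,\dots,*,y,0,\dots,0)$ lies in
the span of $u_{N-m+1},\dots,u_\rho$. As $j$ runs from $1$ to $n$ and $y$ runs over
the $m$ unit vectors, we obtain the $N$ columns of a triangular matrix with ones on
its diagonal. Therefore $\rho-(N-m)\geq N$.
\end{proof}

Weitz's tensors $A^{(i)}\in F^{2^im\times 2^im\times 2^i}$ are defined as follows,
written out slice by slice. The only slice of $A^{(0)}$ is $I_m$. If $B$ is slice $j$
of $A^{(i)}$, then slices $j$ and $2^i+j$ of $A^{(i+1)}$ are
\begin{equation}\label{weitz}
\begin{bmatrix}B&0\\0&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}0&B\\B&0\end{bmatrix}.
\end{equation}
The next statement is the main theorem of \cite{Wei11}.

\begin{theorem}\label{nknkn}
Let $k\geq 1$, $n=2^l$ and $m=n^{k-1}$. Then the $n^k\times n^k\times n$ tensor
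$A^{(l)}$ has rank at least $2n^k-n^{k-1}$.
\end{theorem}

\begin{proof}
The tensor $A^{(0)}$ satisfies (i) and (ii), and \eqref{weitz} preserves both.
Indeed, the second matrix is invertible when $B$ is, which gives (i). The two matrices
send $x=(x',x'')$ to $(Bx',0)$ and $(Bx'',Bx')$, and the first block of $x'$ is $x_1$,
which gives (ii). Now apply Theorem~\ref{main}.
\end{proof}

The construction need not be recursive, and $n$ need not be a power of two. For any
$m,n\geq 1$, define a $\{0,1\}$-tensor $S$ by
\[
S_jx=(0,\dots,0,x_1,0,\dots,0)\quad(j<n),\qquad S_nx=(x_n,\dots,x_2,x_1),
\]
with $x_1$ in the $j$th block of $S_jx$. For example, when $n=4$,
\[
\sum_{j=1}^4 s_jS_j=
\begin{bmatrix}
s_1I_m&0&0&s_4I_m\\
s_2I_m&0&s_4I_m&0\\
s_3I_m&s_4I_m&0&0\\
s_4I_m&0&0&0
\end{bmatrix}.
\]

\begin{theorem}\label{exact}
Let $n,k\geq 1$ and $m=n^{k-1}$. Then the $n^k\times n^k\times n$ tensor $S$ has rank
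exactly $2n^k-n^{k-1}$.
\end{theorem}

\begin{proof}
Properties (i) and (ii) hold by definition, so $R[S]\geq 2N-m$ with $N=n^k$. On the
other hand, $S$ has only $(n-1)m+N=2N-m$ nonzero entries.
\end{proof}

As in \cite{Wei11,AFT11}, the passage to higher order is a change of indices.

\begin{corollary}
Let $r=2k+1\geq 3$ and $m=n^{k-1}$. Identify $[n^k]$ with $[n]^k$. Then $S$, and also
$A^{(l)}$ if $n=2^l$, becomes an $[n]^r$ tensor of rank at least
$2n^{\lfloor r/2\rfloor}-n^{\lfloor r/2\rfloor-1}$.
\end{corollary}

\begin{proof}
Under this identification, a simple tensor $z_1\otimes\dots\otimes z_r$ of order $r$
is the simple tensor
$(z_1\otimes\dots\otimes z_k)\otimes(z_{k+1}\otimes\dots\otimes z_{2k})\otimes z_r$
of order three. So a decomposition of the $[n]^r$ tensor is also a decomposition of
the original one, and Theorems~\ref{nknkn} and~\ref{exact} apply.
\end{proof}

\section{Conclusion}
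Weitz's bound depends on just two features of his tensors: the last slice is
invertible, and the slices place the first input block in triangular position. By
Theorem~\ref{exact}, these two features alone imply nothing stronger.

\subsection{Open Problems}
\begin{itemize}
\item Does the bound of \cite{AFT11} have an equally direct proof? Our count cannot
give it. Discarding $N-d$ independent forms leaves a $d$-dimensional space of inputs,
from which $n$ slices produce at most $\min(N,nd)$ independent outputs, and
$N-d+\min(N,nd)\leq 2N-N/n$ for every $d$.
\item What is the exact rank of $A^{(l)}$? It can exceed the bound above: for $k=1$
over $\mathbb{C}$ it is at least $3n-o(n)$ \cite{Zui17}.
\end{itemize}

\subsection{Additional Notes}\label{notes}
After a relabeling of coordinates, $A^{(l)}$ describes the action of the local algebra
$F[z_1,\dots,z_l]/(z_1^2,\dots,z_l^2)$ on a free module of rank $m$. For $k=1$,
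Theorem~\ref{nknkn} is therefore a case of the Alder--Strassen bound \cite{AS81}; see
\cite{Zui17} for this connection. Hartmann \cite{Har85} extended the Alder--Strassen
bound to modules. Choosing terms whose forms give a basis on the radical is a standard
step in that theory, and our choice of $v_1,\dots,v_{N-m}$ is that step, with the
subspace $x_1=0$ in place of the radical. We do not claim the step as new. Our
contribution is to observe that one use of it proves Weitz's theorem, with the algebra
replaced by properties (i) and (ii).

Dvir \cite[Claim 2.2]{Dvi25} also uses the fact that the slices map the common kernel
of some terms into the span of the images of the others. He discards an arbitrary set
of terms, and so needs \emph{every} subspace of a given dimension to spread out under
the slices. Using explicit dimension expanders, he obtains rank $(2-\epsilon)N$ with
$\mathrm{poly}(1/\epsilon)$ slices, and the same bound for real or complex border
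rank, which we do not address. Our tensors lack this spreading property when
$n\geq 2$: every slice but the last annihilates the inputs supported on the last
block. Choosing which terms to discard is what removes the need for expanders.

\end{document}
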